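# Early dynamics of localization without a central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized receptive fields can be learned by a single neuron from non-Gaussian inputs, with no sparsity penalty. Lufkin, Saxe and Grant describe the early phase of this process by an effective gradient flow, which they derive from a central limit theorem for a conditioned, dependent sum. We give an elementary proof that uses no Gaussian approximation. It is enough that the preactivation has no limiting atom at zero, and the mass $p$ of such an atom satisfies $p\le\theta p$ for some $\theta<1$. One hypothesis needs correcting. For general weights the result is false under the weak dependence condition as printed, and we prove it under the strong mixing condition on which that one was modeled, with no mixing rate. Near a Gaussian initialization we prove it under the printed condition. We also give a short proof that elliptical inputs have only sinusoidal steady states.

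## 1 Introduction

Many neurons in early sensory areas respond to only a small, contiguous part of their input [HW59]. Sparse coding [OF96] and independent component analysis [BS97] reproduce this *localization* by optimizing an efficiency criterion. Ingrosso and Goldt [IG22] showed that ordinary supervised learning on non-Gaussian inputs also produces it, and that theories based on Gaussian equivalence break down as it appears.

The main theoretical result of Lufkin, Saxe and Grant [LSG24, §3.1] is an effective equation for the early dynamics of one ReLU neuron in this setting. Their proof, the only one we know, conditions on one input coordinate and replaces the preactivation by a Gaussian. For this step they cite the uniform integrability criterion for the central limit theorem under strong mixing [Den86, MY86, Bra07]. That criterion concerns stationary sequences, whereas weighting and conditioning destroy stationarity. Nonstationary versions exist under their own hypotheses [Vol89, PU97]. Recent Gaussian comparisons for a single neuron assume independent coordinates and smooth activations [You26].

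In this work, we remove the central limit theorem. If the preactivation is rarely near zero, deleting the terms near one input coordinate rarely changes its sign, and what remains is almost independent of that coordinate. The proof uses only Chebyshev's inequality and basic facts about convergence in distribution.

The ingredients have precedents. Deleting a gap to gain independence is Bernstein's device, as used by Rosenblatt [Ros56]. Splitting a limit law into an initial piece and an independent remainder underlies the selfdecomposability theorem of Bradley and Jurek [BJ14]. Anti-concentration is a standard tool for halfspaces with independent inputs [Erd45, DS09]. We use none of these results as a black box.

## 2 Modeling approach

We work in the single-neuron setting of [LSG24]. Notation is collected in Appendix A.

### 2.1 Neural network architecture and learning algorithm

The neuron computes $\hat y(\mathbf x)=\operatorname{ReLU}(\langle\mathbf w,\mathbf x\rangle)$ on $\mathbb R^N$. Its weights follow the gradient flow $d\mathbf w/dt=-\tau\nabla\mathcal L$ of the mean-squared error $\mathcal L=\mathbb E(Y-\hat y(\mathbf X))^2$.

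### 2.2 Stimulus properties

The $N$ input sites lie on a ring with distance $d$. For random vectors $A,B$, put
$$\alpha(A,B)=\sup_{E,F}\big|\mathbb P(A\in E,B\in F)-\mathbb P(A\in E)\,\mathbb P(B\in F)\big|.$$

> **Stimulus properties** (*within each class*).
>
> **(S1)** Weak dependence: $\alpha\big(X_1,(X_j)_{d(1,j)>\rho N}\big)\to0$ for each fixed $\rho\in(0,1)$.
>
> **(S2)** Translation invariance: circular shifts preserve the law of $\mathbf X$.
>
> **(S3)** Sign symmetry: $\mathbf X$ and $-\mathbf X$ have the same law.

The formula printed in [LSG24] has the larger index set $j>\rho N$, so it implies (S1). The authors present it as a form of Rosenblatt's strong mixing, which is the hypothesis of the theorem they cite. On the ring, that condition reads as follows.

> **(S1\*)** Strong mixing: the supremum of $\alpha(X_I,X_J)$, over all $N$ and all arcs $I,J$ at distance greater than $r$, tends to $0$ as $r\to\infty$.

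### 2.3 Discrimination task

The label $Y$ is uniform on $\{0,1\}$, and class $y$ has covariance $\Sigma_y$. Sign symmetry gives the exact flow (Appendix C.1)
$$\frac2\tau\frac{d\mathbf w}{dt}=\mathbf g-(\Sigma_0+\Sigma_1)\mathbf w,\qquad \mathbf g=\mathbb E\big[\mathbf X\operatorname{sgn}\langle\mathbf w,\mathbf X\rangle\mid Y=1\big].\tag{1}$$
Class $0$ enters only through $\Sigma_0$, so from now on $\mathbf X$ is drawn from class $1$. In asymptotic statements, the marginal law of $X_1$ does not depend on $N$ and has variance $1$. This normalization is forced by (A1) below.

## 3 Theoretical results

We state the effective dynamics, show why its hypotheses must be read as we read them, and then treat elliptical data. Proofs are in Appendix C.

### 3.1 The effective dynamics of a single neuron

For a site $i$, write
$$D_j=w_j\big(X_j-\mathbb E[X_j\mid X_i]\big),\qquad T_n=D_1+\dots+D_n,\qquad \sigma_n^2=\mathbb E[T_n^2\mid X_i].$$

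> **Early-time assumptions** (*for every fixed $i$ and almost every $x$*).
>
> **(A1)** $\mathbb E[X_j\mid X_i=x]=(\Sigma_1)_{ij}\,x$.
>
> **(A2)** $\operatorname{Cov}[X_j,X_k\mid X_i=x]=(\Sigma_1)_{jk}-(\Sigma_1)_{ij}(\Sigma_1)_{ik}$. In particular, $\sigma_n$ is not random.
>
> **(A3)** Conditionally on $X_i=x$:
>
> (a) $\sigma_N^{-2}\sum_j\mathbb E\big[D_j^2\,\mathbf 1(|D_j|>\varepsilon\sigma_N)\big]\to0$ for each $\varepsilon>0$;
>
> (b) the family $\{T_n^2/\sigma_n^2: N\ge1,\ n\le N\}$ is uniformly integrable.

In [LSG24], (A3) is introduced as Lindeberg's condition, which is (a), and is then written out as uniform integrability of normalized partial sums, which we take in the form (b). The two are treated there as a single condition, expected to hold at and near a Gaussian initialization. Accordingly, "early in training" can mean that (A3) holds or that the weights are near initialization. We cover both meanings.

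**Theorem 1.** *Assume (S2) and (S3), and define*
$$\varphi(a)=\mathbb E\left[X_1\operatorname{erf}\left(\frac{X_1}{\sqrt2}\,\frac{a}{\sqrt{1-a^2}}\right)\right],\qquad |a|<1.$$
*Then*
$$\frac2\tau\frac{d\mathbf w}{dt}=\varphi\left(\frac{\Sigma_1\mathbf w}{\sqrt{\langle\Sigma_1\mathbf w,\mathbf w\rangle}}\right)-(\Sigma_0+\Sigma_1)\mathbf w+o_N(1),\tag{2}$$
*with an error that vanishes uniformly over the entries, in each of the following cases.*

*(i) The data satisfy (S1\*), and (A1)–(A3) hold.*

*(ii) The data satisfy (S1), and $\|\mathbf w-\mathbf w^0\|_{\Sigma_1}\le\eta_N\|\mathbf w^0\|_{\Sigma_1}$, where $\mathbf w^0$ is a centered isotropic Gaussian vector and $\eta_N\to0$. Here the error vanishes in probability over $\mathbf w^0$, uniformly over these $\mathbf w$.*

Equation (2) is the conclusion of the gradient-flow lemma of [LSG24], whose error term is also entrywise. Case (i) is the main result. Case (ii) needs none of (A1)–(A3).

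The proof shows that, under these hypotheses, every entry of $\mathbf g$ and every entry of the $\varphi$ term tends to zero. This is why the limiting law of the preactivation never has to be identified. Appendix B discusses what this means for the interpretation of (2).

### 3.2 Necessity of the hypotheses

Part (a) of (A3) cannot be dropped. For independent signs and $\mathbf w=(2,1,0,\dots,0)$, the other hypotheses of case (i) hold, but $g_2=0$ while $\varphi(1/\sqrt5)>0$. The next result rules out two other readings: the printed mixing formula with general weights, and uniform integrability of the full sum alone.

**Proposition 2.** *There are $\{\pm1\}$-valued data and weights that satisfy (S2), (S3), (A1), (A2), (A3)(a) and the printed form of (S1), for which the first entry of the error in (2) has lower limit at least $1/3$. One such example also satisfies (A3)(b). Another satisfies (S1\*), together with (A3)(b) restricted to $n=N$.*

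### 3.3 Case study: Elliptical distributions

A class is *elliptical* if its input has the law of $R\Lambda\mathbf U$, where $\Lambda$ is a matrix, $\mathbf U$ is uniform on a unit sphere, and $R\ge0$ is independent of $\mathbf U$. The following is the proposition of [LSG24, §3.3], with ellipticity required of class $1$ only.

**Proposition 3.** *Assume (S2), (S3), finite second moments, and that class $1$ is elliptical. Suppose that the ratio $\lambda_k(\Sigma_0)/\lambda_k(\Sigma_1)$ of eigenvalues at frequency $k$ takes each value at most twice. Then every steady state of (1) is a sinusoid and satisfies $\max_jw_j^2\le\frac2N\sum_jw_j^2$.*

As in [LSG24], a sinusoid may have an intercept. The Fourier step of the proof is theirs. We replace their density calculation by a standard symmetry argument, which also covers laws without a density.

## 4 Conclusions

The effective early-time flow follows from the near-independence of distant inputs and the absence of an atom at the kink of the activation. For general weights it cannot be proved under the printed mixing formula, because it is then false. It holds under strong mixing with no rate, and under the printed formula near initialization.

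We do not address the separate claim in [LSG24] that excess kurtosis decides whether localization eventually occurs. That claim is supported there by a Taylor approximation and simulations. Proving it would require finer control than the error term of (2) provides.

## References

[BJ14] R. C. Bradley and Z. J. Jurek. The strong mixing and the selfdecomposability properties. *Statist. Probab. Lett.* 84, 2014. arXiv:1307.5676.

[Bra07] R. C. Bradley. *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press, 2007.

[BS97] A. J. Bell and T. J. Sejnowski. The "independent components" of natural scenes are edge filters. *Vision Res.* 37, 1997.

[Den86] M. Denker. Uniform integrability and the central limit theorem for strongly mixing processes. In *Dependence in Probability and Statistics*. Birkhäuser, 1986.

[DS09] I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719, 2009.

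[Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[HW59] D. H. Hubel and T. N. Wiesel. Receptive fields of single neurones in the cat's striate cortex. *J. Physiol.* 148, 1959.

[IG22] A. Ingrosso and S. Goldt. Data-driven emergence of convolutional structure in neural networks. *PNAS* 119, 2022. arXiv:2202.00565.

[LSG24] L. Lufkin, A. Saxe and E. Grant. Nonlinear dynamics of localization in neural receptive fields. *NeurIPS*, 2024. arXiv:2501.17284.

[MY86] T. Mori and K. Yoshihara. A note on the central limit theorem for stationary strong-mixing sequences. *Yokohama Math. J.* 34, 1986.

[OF96] B. A. Olshausen and D. J. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* 381, 1996.

[PU97] M. Peligrad and S. Utev. Central limit theorem for linear processes. *Ann. Probab.* 25, 1997.

[Ros56] M. Rosenblatt. A central limit theorem and a strong mixing condition. *PNAS* 42, 1956.

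[Vol89] D. Volný. A central limit theorem for non stationary mixing processes. *Comment. Math. Univ. Carolin.* 30, 1989.

[You26] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027, 2026.

## A Definitions and notation

Limits are taken as $N\to\infty$, and dependence on $N$ is suppressed. The arrow $\Rightarrow$ denotes convergence in distribution. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm over the data. We set $\operatorname{sgn}0=0$, and a normalized sum of variance zero is read as $0$. We write
$$S=\langle\mathbf w,\mathbf X\rangle,\qquad S_n=\sum_{j\le n}w_jX_j,\qquad \|\mathbf w\|_{\Sigma_1}=\|S\|_2,$$
$$g_i=\mathbb E[X_i\operatorname{sgn}S],\qquad a_i=\frac{\mathbb E[X_iS]}{\|S\|_2}.$$
By (1), equation (2) says exactly that $\max_i|g_i-\varphi(a_i)|\to0$. Both $g_i$ and $a_i$ are unchanged by positive rescaling of $\mathbf w$.

If $\alpha(A_N,B_N)\to0$ and $(A_N,B_N)\Rightarrow(A,B)$, then $A$ and $B$ are independent, because the joint distribution function factors at continuity points. We use this without further comment.

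## B Extensions beyond the scope of the main text

### B.1 The size of the error term

Since $g_i$ and $a_i$ both vanish, (2) remains true with $\varphi$ replaced by any function that tends to $0$ at $0$. An additive entrywise error therefore does not determine the shape of $\varphi$. This is a property of the statement, whichever proof is used, and it does not conflict with the numerical accuracy of (2) reported in [LSG24].

### B.2 Assuming conditional Gaussianity

One may instead take the Gaussian approximation of [LSG24] as a hypothesis, at a site where $a_i$ need not be small. Their calculation is then immediate. Normalize $\|S\|_2=1$, and suppose that $(S-a_ix)/\sqrt{1-a_i^2}\Rightarrow\mathcal N(0,1)$ given $X_i=x$. The distribution functions converge uniformly, so
$$\mathbb E[\operatorname{sgn}S\mid X_i=x]=\operatorname{erf}\Big(a_ix\big/\sqrt{2(1-a_i^2)}\Big)+o(1).$$
Multiplying by $x$ and applying dominated convergence gives $g_i=\varphi(a_i)+o(1)$.

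## C Proofs of theoretical results

### C.1 The exact gradient flow

Averaging over both classes, $-\nabla\mathcal L=2\,\mathbb E[(Y-S)\mathbf 1(S\ge0)\mathbf X]$. Within class $y$, the symmetry $\mathbf X\mapsto-\mathbf X$ gives
$$\mathbb E[\mathbf X\mathbf 1(S\ge0)]=\tfrac12\mathbb E[\mathbf X\operatorname{sgn}S],\qquad \mathbb E[\mathbf XS\,\mathbf 1(S\ge0)]=\tfrac12\Sigma_y\mathbf w.$$
This proves (1). The value assigned to $\operatorname{ReLU}'(0)$ is irrelevant, since $\mathbb E[\mathbf X\mathbf 1(S=0)]=0$ in each class. ∎

### C.2 Proof of Theorem 1(i)

**Lemma 4.** *Let $i=i(N)$ be any sequence of sites.*

*(a) If $\alpha(X_i,W)\to0$ and $\|W\|_2=O(1)$, then $\mathbb E[X_iW]\to0$.*

*(b) If some $S'$ satisfies $\alpha(X_i,S')\to0$, $\|S-S'\|_2=o(\|S\|_2)$ and $\mathbb P(\operatorname{sgn}S\ne\operatorname{sgn}S')\to0$, then $g_i\to0$ and $\varphi(a_i)\to0$.*

*Proof.* (a) The pairs $(X_i,W)$ are tight. Each subsequential limit has independent components, the first with mean zero. The products $X_iW$ are uniformly integrable, because $\mathbb E[|X_iW|\mathbf 1_E]\le\|W\|_2\|X_i\mathbf 1_E\|_2$ and the law of $X_i$ is fixed. Hence their means tend to zero.

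(b) Apply (a) to $W=\operatorname{sgn}S'$ and to $W=S'/\|S\|_2$. By Cauchy–Schwarz, replacing $S'$ by $S$ changes each expectation by $o(1)$. So $g_i\to0$ and $a_i\to0$. Finally, $|\operatorname{erf}(u/\sqrt2)|\le|u|$ gives $|\varphi(a)|\le|a|/\sqrt{1-a^2}$. ∎

Now rescale $\mathbf w$ so that $\|S\|_2=1$.

**Step 1: Removing the conditioning.** We need only two consequences of (A1)–(A3): for some constant $K\ge1$,
$$\|\mathbf w\|_\infty\to0,\qquad \mathbb E\min\big(S_n^2/\|S_n\|_2^2,\,K\big)\ge\tfrac12\quad\text{whenever }\|S_n\|_2>0.\tag{3}$$

By Lemma 4(a) and (S1\*), there is an $m$ such that $|(\Sigma_1)_{ij}|\le\frac12$ whenever $d(i,j)\ge m$. For large $N$, every site $j$ is that far from $i=1$ or from $i=2m+1$. At these two sites, (A2) and (A3)(a) give $\max_jw_j^2\big(1-(\Sigma_1)_{ij}^2\big)=o(\sigma_N^2)=o(1)$. This proves the first claim.

For the second, take $i=1$. By (A1), $S_n=b_nX_1+T_n$ for a constant $b_n$, and $\|S_n\|_2^2=b_n^2+\sigma_n^2$. Cauchy–Schwarz gives
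$$S_n^2/\|S_n\|_2^2\le X_1^2+T_n^2/\sigma_n^2.$$
The right side is uniformly integrable, by (A3)(b) and bounded convergence in $x$, since the conditional tail expectations are at most $1$. The left side has mean $1$, so a large enough $K$ gives the second claim.

Put $r=\lceil\|\mathbf w\|_\infty^{-1/2}\rceil$. Then $r\to\infty$, while any $O(r)$ terms of $S$ have a sum of $L^2$ norm $O(r\|\mathbf w\|_\infty)=o(1)$.

**Step 2: If $S\Rightarrow Z$ along a subsequence, then $\mathbb P(Z=0)=0$.** Fix $\delta\in(0,1)$. The norms $\|S_n\|_2$ move from $0$ to $1$ in steps of size at most $\|\mathbf w\|_\infty$, so we can choose $n=n(N)$ with $\|S_n\|_2\to\delta^2$. Along a further subsequence,
$$(S_n,\,S-S_n)\Rightarrow(U,V),$$
and we may take $Z=U+V$. Deleting from $S-S_n$ the at most $2r$ terms within distance $r$ of the arc $[1,n]$ does not change this limit. So $U$ and $V$ are independent, by (S1\*).

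Passing to the limit in (3) gives $\mathbb E\min(U^2/\delta^4,K)\ge\frac12$, and hence
$$\mathbb P(U=0)\le\theta:=1-\frac1{2K}.$$
By sign symmetry, any other atom of $U$ has mass at most $\frac12\le\theta$. Also $\mathbb EU^2\le\delta^4$, so $\mathbb P(|U|>\delta)\le\delta^2$. Conditioning on $V$,
$$
\begin{aligned}
\mathbb P(Z=0)&\le\mathbb P(U=-V,\ |V|\le\delta)+\delta^2\\
&\le\theta\,\mathbb P(|V|\le\delta)+\delta^2\\
&\le\theta\,\mathbb P(|Z|\le2\delta)+2\delta^2.
\end{aligned}
$$
Letting $\delta\to0$ gives $\mathbb P(Z=0)\le\theta\,\mathbb P(Z=0)$. Since $\theta<1$, the claim follows.

**Step 3: Conclusion.** Take any sites $i=i(N)$, and let $S'=\sum_{d(i,j)>r}w_jX_j$. Then $\|S-S'\|_2\to0$, and $\alpha(X_i,S')\to0$ by (S1\*). The pairs $(S,S-S')$ are tight, and by Step 2 each subsequential limit is of the form $(Z,0)$ with $Z\ne0$ almost surely. Therefore
$$\mathbb P(\operatorname{sgn}S\ne\operatorname{sgn}S')\le\mathbb P(|S|\le|S-S'|)\to0.$$
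Lemma 4(b) gives $g_i-\varphi(a_i)\to0$. The sites were arbitrary, so the convergence is uniform in $i$. ∎

### C.3 Proof of Theorem 1(ii)

Here the randomness of the weights replaces Steps 1 and 2. Rescale so that $\mathbf w^0\sim\mathcal N(0,\mathbb I_N/N)$, and let $\mathbb E_0$ average over $\mathbf w^0$. Write $S^0=\langle\mathbf w^0,\mathbf X\rangle$, and $S^0_I$ for the part of this sum on an arc $I$.

By (S1) and (S2), there are integers $1\le r=o(N)$ with $\alpha\big(X_i,(X_j)_{d(i,j)>r}\big)\to0$ uniformly in $i$. Choose $\lceil N/r\rceil$ arcs $I$, each of at most $3r$ sites, such that the $r$-neighborhood of every site lies in one of them. Each $\|S_I^0\|_2^2$ is a nonnegative quadratic form in $\mathbf w^0$ with mean $|I|/N$, so its second moment is at most $3(3r/N)^2$. Summing over the arcs,
$$\mathbb E_0\max_I\|S_I^0\|_2^4=O(r/N)\to0.$$
Also $\mathbb E_0\|S^0\|_2^2=1$. So there is a deterministic $\varepsilon=\varepsilon_N\to0$ such that, with probability tending to $1$,
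$$\max_I\|S_I^0\|_2+\eta_N\|S^0\|_2\le\varepsilon^2.\tag{4}$$

Given $\mathbf X$, the variable $S^0$ is Gaussian with variance at least $N^{-1}\sum_j\min(X_j^2,1)$. This average converges in probability to a positive constant, by Chebyshev's inequality, because its terms have covariance $o(1)$ at distances greater than $r$. Hence $\mathbb E_0\mathbb P(|S^0|\le\varepsilon)\to0$. By Markov's inequality, for some deterministic $\gamma\to0$ and with probability tending to $1$,
$$\mathbb P(|S^0|\le\varepsilon)\le\gamma.\tag{5}$$

Take any sequence of vectors $\mathbf w^0$ satisfying (4) and (5), any admissible $\mathbf w$, and any sites $i$. Let $S'=S^0-S^0_I$, where $I$ contains the $r$-neighborhood of $i$, so that $\alpha(X_i,S')\to0$. Both $S$ and $S'$ lie within $\varepsilon^2$ of $S^0$ in $L^2$. By Chebyshev's inequality, all three have the same sign outside an event of probability at most $\gamma+2\varepsilon^2$. Moreover $\|S^0\|_2\ge\varepsilon\sqrt{1-\gamma}$, so $\|S-S'\|_2=o(\|S\|_2)$. Lemma 4(b) applies, and the convergence is uniform because the sequences were arbitrary. ∎

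### C.4 Proof of Proposition 2

Take $N$ large, $w_1=N^{5/8}$, and $w_j=1$ for $j>1$. Let $X_j=\operatorname{sgn}(m_j+\zeta_j)$, where the $\zeta_j$ are independent, uniform on $[-1,1]$, and independent of a random field $m$. Given $m$, the $X_j$ are independent signs with means $m_j$. We use two fields.

1. $m_j=N^{-1/4}B$ for all $j$, where $B$ is uniform on $\{-1,0,1\}$.
2. $m_j=\operatorname{sgn}(B_{j-\ell+1}+\dots+B_j)$, where $\ell=\lfloor N^{3/4}\rfloor$ and indices are cyclic. The $B_j$ are independent, equal to $1$ or $-1$ with probability $1/(2N)$ each, and otherwise $0$.

**Common hypotheses.** Properties (S2) and (S3) are clear. Every sign-symmetric vector of signs satisfies (A1) and (A2), because its conditional first moments are odd in $x\in\{\pm1\}$ and its conditional second moments are even.

With probability $1-O(N^{-1/4})$, $X_i$ equals $\operatorname{sgn}\zeta_i$, which is independent of all the other coordinates. So $\alpha\big(X_i,(X_j)_{j\ne i}\big)\to0$, which implies the printed form of (S1).

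Next, $\|S\|_2\ge\|\sum_jw_jm_j\|_2\ge cN^{3/4}$ for some $c>0$. For the second field, this follows by considering the event that exactly one $B_j$ is nonzero. Lemma 4(a), applied to $(S-w_iX_i)/\|S\|_2$, now gives $a_i\to0$ for every $i$. Hence $\sigma_N^2=(1-a_i^2)\|S\|_2^2\sim\|S\|_2^2$. Since $|D_j|\le2N^{5/8}=o(\sigma_N)$, (A3)(a) holds.

**Failure of (2).** With probability at least $1/3$, the field $m$ vanishes identically. On that event $Q=\sum_{j>1}X_j$ is a sum of independent fair signs, of order $\sqrt N=o(w_1)$. Replacing $X_1$ by $\operatorname{sgn}\zeta_1$ gives
$$g_1=\tfrac12\mathbb E\big[\operatorname{sgn}(Q+w_1)-\operatorname{sgn}(Q-w_1)\big]+o(1)\ge\mathbb P(|Q|<w_1)-o(1)\ge\tfrac13-o(1).$$
On the other hand, $\varphi(a_1)\to0$.

**The first field.** Condition on $X_i=x$. Then $T_n$ is the sum of two orthogonal terms. One is a multiple of $B-\mathbb E[B\mid X_i=x]$, a bounded variable with variance bounded below. The other is $\sum_{j\le n,\,j\ne i}w_j(X_j-m_j)$. Given $B$, the variables $X_j-m_j$ are independent, centered and bounded, with variances at least $\frac12$. Each of the two terms therefore has $L^4$ norm at most a constant times its $L^2$ norm. So $T_n/\sigma_n$ is bounded in $L^4$, and (A3)(b) holds.

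**The second field.** For an arc $I$, setting $B_j=0$ outside $I$ changes $X_I$ with probability at most $\ell/N$. The modified vector depends only on $(B_j,\zeta_j)_{j\in I}$. So $\alpha(X_I,X_J)=O(N^{-1/4})$ for disjoint arcs. Arcs at distance greater than $r$ exist only when $N>2r$, so (S1\*) follows.

Finally, $\sum_j|m_j|\le\ell\sum_j|B_j|$, and the last sum is binomial with mean $1$. Hence $\|S\|_4=O(N^{3/4})=O(\sigma_N)$. The event $X_i=x$ has probability $\frac12$, so $T_N/\sigma_N$ is conditionally bounded in $L^4$. This gives (A3)(b) for $n=N$. ∎

### C.5 Proof of Proposition 3

Put $\mathbf v=\Lambda^\top\mathbf w$. The vector $\mathbb E[\mathbf U\operatorname{sgn}\langle\mathbf v,\mathbf U\rangle]$ is fixed by every orthogonal map that fixes $\mathbf v$, so it is a multiple of $\mathbf v$. Since $\Sigma_1$ is proportional to $\Lambda\Lambda^\top$, it follows that $\mathbf g=c\,\Sigma_1\mathbf w$ for a scalar $c=c(\mathbf w)$. By (1), a steady state satisfies
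$$\Sigma_0\mathbf w=(c-1)\Sigma_1\mathbf w.$$
Both matrices are circulant. So the Fourier coefficient $\hat w_k$ vanishes unless $\lambda_k(\Sigma_0)/\lambda_k(\Sigma_1)=c-1$, which leaves at most two frequencies. Because $\mathbf w$ is real, its Fourier support is symmetric, and so lies in some $\{k,-k\}$ or, for even $N$, in $\{0,N/2\}$. Thus $w_j=A\cos(2\pi kj/N+\phi)$ or $w_j=A+A'\cos(\pi j)$. Cauchy–Schwarz applied to the two Fourier terms gives $\max_jw_j^2\le\frac2N\sum_jw_j^2$. ∎
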